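# Sharp Discretization Rates for Unrolled Image Reconstruction with Nemytskii Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

An unrolled network with a Nemytskii neural operator (NNO) as its prior is defined in function space but computed on a grid of $N^d$ points. Xu, Tang and Li bounded the resulting error by a data-consistency term, for which they gave no rate, and an aliasing term, which is $O(N^{-1})$ when the hidden features have $C^1$ interfaces. We bound both terms in the maximum norm, with regularity assumptions on the measurement kernels in place of the hidden features. For flat interfaces, such as those created by back-projection, we determine the worst-case error at every $N$ up to a logarithmic factor. In sparse-view CT with a spline detector response of order $s$, the exact order of convergence is $s\mu/(\mu-1)$, where $\mu$ is the largest irrationality exponent of the slopes of the views. Angles that are rational multiples of $\pi$ but not multiples of $45^\circ$ give $O(N^{-2+\varepsilon})$ for strip detectors and $O(N^{-4+\varepsilon})$ for linear interpolation. For general $C^1$ interfaces, we characterize when $O(N^{-1})$ improves to $o(N^{-1})$.

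## 1. Introduction

Unrolled networks [2] reconstruct an image by alternating steps that enforce the measurements with steps that apply a learned prior. If the prior is a neural operator [3], one set of parameters can be used on every grid. The rate at which the grid reconstructions approach their common limit then determines how fine a grid is needed.

Xu, Tang and Li [1] introduced such a network with an NNO prior. Their main result [1, Theorem 3.1] compares the grid output $u_N^K$ with the samples of the continuum output $u^K$:

$$
\|u_N^K-\mathcal S_Nu^K\|_N\le\sum_k\Lambda_k'\,\varepsilon_k^{\rm data}(N)+\sum_w\Lambda_w\,a_{N,\mathcal B}(w).\tag{1}
$$

Here $\varepsilon_k^{\rm data}$ is the discretization error of the $k$th data-consistency step. The spectral term $a_{N,\mathcal B}(w)$ is the $\ell^2$ error of the discrete Fourier coefficients of a hidden feature $w$ on the learned band $\mathcal B$. The spectral terms decay faster than every power of $N$ for smooth features, and they are $O(N^{-1})$ for piecewise Lipschitz features with $C^1$ interfaces. The theorem gives no rate for the data terms and no lower bound. In CT with a spline detector response, the back-projections are not smooth, so only the first-order estimate applies.

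Related estimates are known for networks without data-consistency steps. Lanthaler, Stuart and Trautner [4] obtain the rate $N^{-r}$ for Fourier neural operators with inputs in $H^r$, $r>d/2$. Bendahi et al. [5] treat further kernels and nonsmooth activations, and Dilen et al. [6] replace the Cartesian grid by a rank-1 lattice. The back-projection of a spline of order $s$ generally lies in $H^r$ only for $r<s-\frac12$, which limits what these Sobolev estimates can give. For the linear pixel-driven projector, Bredies and Huber [7] prove convergence rates. Huber [8] observes numerically that its error is large at isolated angles and falls when these angles are slightly changed.

The influence of arithmetic on such errors is classical in lattice point counting. It goes back to Hardy and Littlewood [9] for triangles, and Skriganov [10] proved that the remainder for generic polyhedra is logarithmically small; see also [11, 12]. For integrands with mixed smoothness in one coordinate system, the error of a lattice rule is controlled by its Zaremba index [13]. An unrolled network combines singularities in many linearly dependent directions through nonlinear maps, so no single coordinate system describes its features.

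We prove that one index of Zaremba type nevertheless controls the whole network, from above and from below, when the measurement kernels have flat interfaces (Section 3.1). This gives the exact order of convergence in sparse-view CT for any two or more view angles. For suitable angles, almost second order persists for ReLU networks on a nonperiodic square (Section 3.2). For the general interfaces of [1], we give a necessary and sufficient condition for the first-order bound to be improvable (Section 3.3).

## 2. Method

### 2.1. Function-Space Unrolling

The network is that of [1]. Let $d\ge2$, identify $\mathbb T^d$ with $[0,1)^d$, and write $e(t)=e^{2\pi it}$. A *field* is a bounded Borel function defined at every point, and $\|\cdot\|_\infty$ is the supremum over all points.

The forward operator and the initial reconstruction from $y\in\mathbb R^m$ are given by real fields $a_i,b_i$, which we call the *kernels*:

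$$
\mathcal Au=\Big(\int a_iu\Big)_{i=1}^m,\qquad \mathcal A^*r=\sum_ir_ia_i,\qquad u^0=\sum_iy_ib_i .
$$

For $k=0,\dots,K-1$, stage $k$ computes

$$
v^k=u^k-\tau_k\mathcal A^*R_k(\mathcal Au^k-y),\qquad u^{k+1}=\mathcal D_{\theta_k}(v^k),\tag{2}
$$

where $\tau_k\ge0$. The choice $R_k=I$ is a gradient step, and $R_k=(I+\tau_k\mathcal A\mathcal A^*)^{-1}$ is a proximal step.

### 2.2. Nemytskii Neural Operator

Fix a finite symmetric band $\mathcal B\subset\mathbb Z^d$ containing $0$. The prior starts from $f^{(0)}(x)=\gamma(x,v(x))$ and computes, for $\ell=1,\dots,L$,

$$
\begin{aligned}
h^{(\ell)}&=f^{(\ell-1)}+\operatorname{Re}\sum_{\kappa\in\mathcal B}\Big[\psi^{(\ell)}\big(\kappa,\widehat f^{(\ell-1)}(\kappa)\big)-\widehat f^{(\ell-1)}(\kappa)\Big]e(\kappa\cdot x),\\
f^{(\ell)}&=f^{(\ell-1)}+\phi^{(\ell)}(x,h^{(\ell)}).
\end{aligned}\tag{3}
$$

Its output is $\mathcal D_\theta(v)=v+\xi(x,f^{(L)})$. We write $\Theta$ for all parameters of the network.

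We consider families of networks that share $K$, $L$, $\mathcal B$ and the number of channels. A family is *bounded* if its step sizes are bounded and the maps $\gamma,\phi,\psi,\xi$ are Lipschitz in the field variable and bounded at field value zero, with common constants. It is *smooth* if, in addition, $\gamma,\phi,\xi$ are $C^\infty$ jointly in $x\in\mathbb T^d$ and the field variable, with each derivative bounded on compact sets uniformly over the family. A single network whose prior satisfies the hypotheses of [1, Theorem 3.1] is a smooth family.

### 2.3. Discretization and Error

For $N\ge2$ and an offset $z\in[0,1)^d$, put

$$
Q_N^zw=N^{-d}\sum_{j\in\{0,\dots,N-1\}^d}w\Big(\frac{z+j}N\Big),\qquad E_N^zw=Q_N^zw-\int w .
$$

Let $\widetilde u_N$ be the output obtained by replacing every integral in (2) and (3) by $Q_N^z$. These integrals occur in $\mathcal A$, in $\mathcal A\mathcal A^*$ and in the Fourier coefficients. They use only node values, but they determine $\widetilde u_N$ at every point, as in Nyström's method [14].

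If $z=0$ and the grid represents $\mathcal B$, the node values of $\widetilde u_N$ are the output $u_N^K$ of [1] for the pixel-driven operator $\mathcal A_Nv=(Q_N^z(a_iv))_i$. This is the only discretization whose adjoint returns the samples of $\mathcal A^*r$.

The errors of a family are

$$
\mathcal E_N=\sup_{z,\ \Theta,\ |y|\le1}\big(Q_N^z|\widetilde u_N-u^K|^2\big)^{1/2},\qquad
\mathcal E_N^\infty=\sup_{z,\ \Theta,\ |y|\le1}\|\widetilde u_N-u^K\|_\infty .
$$

The first uses the norm in (1), and $\mathcal E_N\le\mathcal E_N^\infty$. We prove upper bounds for $\mathcal E_N^\infty$ and lower bounds for $\mathcal E_N$. Constants $c,C>0$ may depend on the kernels and the family, but not on $N$, $z$, $\Theta$ or $y$.

## 3. Theoretical Analysis

We ask how the geometry of the kernels determines the error of the complete network. We first treat flat interfaces and their application to CT, and then general interfaces. Appendix A contains all proofs.

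### 3.1. Flat Interfaces

Let $\lambda_j(x)=\omega_j\cdot x-c_j$ for $j=1,\dots,V$, where the unit normals $\omega_j$ span $\mathbb R^d$ and may repeat. Fix an integer $s\ge1$ and put $p_j=(\lambda_j)_+^{s-1}$, with $t_+^0=\mathbf 1_{t\ge0}$. The class $\mathcal P_s$ consists of the fields

$$
w=w_\emptyset+\sum_{\emptyset\ne I\subset\{1,\dots,V\}}w_I\prod_{j\in I}p_j,\qquad w_\emptyset\in C^\infty(\mathbb T^d),\quad w_I\in C_c^\infty((0,1)^d).\tag{4}
$$

Thus $s=1$ allows jumps across the hyperplanes $\lambda_j=0$, and $s=2$ allows kinks.

Call $J\subset\{1,\dots,V\}$ a *basis* if $(\omega_j)_{j\in J}$ is a basis of $\mathbb R^d$. Define coordinates by $q=\sum_{j\in J}t_j^J(q)\,\omega_j$, and let

$$
H_N=\min_{J\text{ basis}}\ \min_{q\in\mathbb Z^d\setminus\{0\}}\ \prod_{j\in J}\big(1+N|t_j^J(q)|\big).\tag{5}
$$

A lower bound requires that the prior actually see the singularities. The first update $v^0(y)$ is linear in $y$. We say that it *exposes the interfaces* if, for every basis $J$, there are a point $x_J\in(0,1)^d$ and data $y^{(j)}$, $j\in J$, such that

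$$
v^0(y^{(j)})(x)=\big(\omega_j\cdot(x-x_J)\big)_+^{s-1}\quad\text{near }x_J .
$$

**Theorem 3.1.** *Assume that the kernels belong to $\mathcal P_s$.*

*(a) For every smooth family and every $N\ge2$,*
$$
\mathcal E_N^\infty\le C\,H_N^{-s}(\log N)^d .
$$

*(b) If the first update exposes the interfaces, there is a finite smooth family with this first update and $K=L=1$ such that, for every $N\ge2$,*
$$
\mathcal E_N\ge c\,H_N^{-s}.
$$

*(c) One always has $cN\le H_N\le CN^d$. After almost every common rotation of the normals, $H_N\ge c_\varepsilon N^{d-\varepsilon}$ for every $\varepsilon>0$. For such normals, the bound in (a) is $O(N^{-ds+\varepsilon})$ for every $\varepsilon>0$.*

**Interpretation.** The grid cannot distinguish the frequency $Nq$ from zero. The Fourier transform of a field with flat interfaces decays slowly only near subspaces spanned by the normals, and $H_N$ measures how well the frequencies $Nq$ avoid these subspaces. Part (a) shows that neither the nonlinear layers nor the data-consistency steps create a stronger resonance. Part (b) shows that one stage can attain the strongest one.

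The proof of (a) bounds each spectral term of (1) in the same way, whichever projector is used in the data terms. Smooth kernels lie in every $\mathcal P_s$, so for them the total error decays faster than every power of $N$.

The main special case is parallel-beam CT. Take $d=2$ and at least two distinct view angles $\vartheta_v\in[0,\pi)$, with $\omega_v=(\cos\vartheta_v,\sin\vartheta_v)$. For finitely many detector bins $i$ with spacing $\Delta$, let

$$
a_{v,i}(x)=\chi(x)\,B_s\Big(\frac{\omega_v\cdot x-c_v}\Delta-i\Big),\qquad u^0=\mathcal A^*My.\tag{6}
$$

Here $B_s(t)=\frac1{(s-1)!}\sum_{n=0}^s(-1)^n\binom sn(t-n)_+^{s-1}$ is the B-spline of order $s$. The case $s=1$ gives strip integrals, and $s=2$ gives linear interpolation. The matrix $M$ is the filter of filtered back-projection. The window $\chi\in C_c^\infty((0,1)^2)$ equals one on the field of view.

The irrationality exponent of an irrational number $\alpha$ is the supremum of all $\nu$ for which $|\alpha-p/q|<q^{-\nu}$ has infinitely many rational solutions. It is at least $2$. Let $\mu$ be the largest exponent among the slopes $\tan\vartheta_v$. We set $\mu=\infty$ if some slope is rational or infinite, and read $\mu/(\mu-1)$ as $1$ when $\mu=\infty$.

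**Corollary 3.2.** *Consider the system (6), and let $\rho=s\mu/(\mu-1)$.*

*(a) For every smooth family and every $\varepsilon>0$, $\mathcal E_N^\infty=O(N^{-\rho+\varepsilon})$.*

*(b) Suppose that $M$ is invertible and that any two views have bins whose leading edges, where the argument of $B_s$ is zero, cross in the interior of the field of view. For all but finitely many $\tau_0$, some finite smooth family with first step size $\tau_0$ satisfies $\limsup_NN^{\rho+\varepsilon}\mathcal E_N=\infty$ for every $\varepsilon>0$.*

*(c) Suppose that all angles are rational multiples of $\pi$. Then $\rho=s$ if some angle is a multiple of $\pi/4$, and $\rho=2s$ otherwise.*

For example, the 720 angles $\pi j/720$ contain twenty equiangular subsets of 36 views. The subset containing the angle zero has order $s$, and each of the other nineteen has order $2s$. With linear interpolation, these nineteen scans have total error $O(N^{-4+\varepsilon})$, whereas [1, Theorem 3.1] gives $O(N^{-1})$ for the spectral terms alone.

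### 3.2. Nonperiodic and Nonsmooth Networks

Implementations often use no window, pass the raw coordinates to the pointwise maps, and use nonsmooth activations. The bound for $s=1$ survives all three changes if the nodes are the pixel centers.

**Theorem 3.3.** *Consider (6) with $\chi\equiv1$, any $s\ge1$, and the offset $z=(\frac12,\frac12)$. Take a bounded family in which $\gamma,\phi,\xi$ are multilayer perceptrons of fixed size, with bounded weights and biases, that take $x\in[0,1)^2$ and the field as inputs. Each activation is either ReLU or a fixed smooth Lipschitz function. Then*
$$
\sup_{\Theta,\ |y|\le1}\|\widetilde u_N-u^K\|_\infty\le C\,H_N^{-1}(\log N)^2 .
$$
*In particular, the error is $O(N^{-2+\varepsilon})$ if the angles are rational multiples of $\pi$ and none is a multiple of $\pi/4$.*

### 3.3. General Interfaces

Let $\Sigma\subset\mathbb T^d$ be a finite union of *patches*. A patch is the image in $\mathbb T^d$ of the graph, in some orthonormal coordinates, of a $C^1$ function over the closure of a bounded Lipschitz domain. This includes finite unions of compact $C^1$ hypersurfaces.

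Following [1], we write $w\in\mathrm{PL}(\Sigma)$ if $|w(x)-w(x')|\le L_w|x-x'|$ for every segment $[x,x']$ disjoint from $\Sigma$. The norm is $\|w\|_{\rm PL}=\|w\|_\infty+L_w$, with the least such $L_w$. Let $\sigma$ be the surface measure on $\Sigma$. We call $\Sigma$ *nonresonant* if

$$
\lim_{N\to\infty}\widehat\sigma(Nq)=0\qquad\text{for every }q\in\mathbb Z^d\setminus\{0\},
$$

and *resonant* otherwise. A normal is *rational* if it is parallel to a nonzero integer vector.

**Theorem 3.4.** *Let $\Sigma$ be as above.*

*(a) For kernels in $\mathrm{PL}(\Sigma)$ and every smooth family, $\mathcal E_N^\infty=O(N^{-1})$. If $\Sigma$ is nonresonant, then $\mathcal E_N^\infty=o(N^{-1})$.*

*(b) If $\Sigma$ is resonant, there are kernels in $\mathrm{PL}(\Sigma)$ and a smooth network with $\limsup_NN\mathcal E_N>0$.*

*(c) The set $\Sigma$ is nonresonant if, on each patch, the points with rational normal have surface measure zero. It is resonant if it contains a flat piece with rational normal.*

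**Interpretation.** The first-order rate of [1] is attained exactly when the dilated interface fails to equidistribute modulo the grid. It is not attained for spheres, or for almost any rotation of a given finite collection of patches. The proof applies to a single field, so for nonresonant interfaces every spectral term of (1) is $o(N^{-1})$ under the hypotheses of [1] alone.

## 4. Conclusion

We have bounded the complete discretization error of unrolled NNO networks, including their data-consistency steps. For flat interfaces, the worst-case error is $H_N^{-s}$ up to a logarithmic factor, and in sparse-view CT a rotation of the views can double the order. For general $C^1$ interfaces, equidistribution decides whether the first-order bound can be improved.

The constants depend on the network, its band and the detector, so the results do not predict the gain at a particular resolution. The constant in Corollary 3.2(a) is in general ineffective for algebraic slopes, although $H_N$ itself can be computed. The lower bounds are worst-case over networks, data and offsets. The data terms of ray-sampled projectors, such as the one used in the experiments of [1], are not covered.

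## LLM Usage Statement

This paper, including its proofs, was written by an AI model (Claude).

## A. Proofs for Section 3

### A.1. Setting and Conventions

We abbreviate $Q_N^z$ and $E_N^z$ to $Q$ and $E$. For a function $g$ on $\mathbb R^d$, we put $Qg=N^{-d}\sum_{j\in\mathbb Z^d}g((z+j)/N)$ and $Eg=Qg-\int g$. The two definitions agree for functions supported in the open unit cube. The *spectrum* of a function is the support of its Fourier transform. We use three facts.

**(F1)** The periodic function $z\mapsto E_N^zw$ has mean zero, and its Fourier coefficient at $q\ne0$ is $\widehat w(Nq)$. In particular, $\sup_z|E_N^zw|\ge|\widehat w(Nq)|$.

**(F2)** For every $s\ge1$ there is $\chi_s\in C_c^\infty(\mathbb R)$, supported in any prescribed neighborhood of zero, such that $\beta_s(t)=\chi_s(t)t_+^{s-1}$ satisfies $|\widehat\beta_s(t)|\ge c(1+|t|)^{-s}$ on $\mathbb R$.

**(F3)** If $\gamma_0$ is a smooth scalar map with bounded derivatives, then $v\mapsto v+\int\gamma_0(x,v(x))\,dx$ is a smooth NNO with one block and two channels.

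(F1) follows by substituting $x=(z+j)/N$ in each term.

For (F2), take a smooth probability density $g$ compactly supported in a short interval $(0,\delta)$, and let $\beta_1(t)=\mathbf 1_{t\ge0}\int_t^\infty g$. Then $2\pi it\,\widehat\beta_1(t)=1-\widehat g(t)$. The right side is nonzero for $t\ne0$ and tends to one at infinity, while $\widehat\beta_1(0)>0$. This proves the case $s=1$. In general, let $\beta_s$ be the $s$-fold convolution of $\beta_1$. Its $s$th derivative is the Dirac mass at zero plus a smooth function compactly supported in $(0,\infty)$, so it has the required form.

For (F3), take $\gamma=(\gamma_0,0)$, $\psi(0,(f_1,f_2))=(f_1,f_1+f_2)$, $\psi(\kappa,\cdot)=\mathrm{id}$ for $\kappa\ne0$, $\phi(x,h)=h$ and $\xi(x,f)=f_2$.

### A.2. Three Lemmas

Let $\mathbf a(x)\in\mathbb R^{2m}$ collect the kernels. For given $\Theta$ and $y$, let $\mathcal W$ be the finite set of scalar integrands

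$$
a_ia_j,\qquad a_iu^k,\qquad f\,e(-\kappa\cdot x),
$$

where $\kappa\in\mathcal B$ and $f$ runs over the channels of the continuum features in all stages. The first lemma is a maximum-norm version of the propagation argument in [1] that also covers the data terms.

**Lemma A.1 (Reduction to quadrature).** *For a bounded family and $|y|\le1$,*
$$
\|\widetilde u_N-u^K\|_\infty\le C\max_{w\in\mathcal W}|Ew| .
$$
*Every $w\in\mathcal W$ has the form $F(x,\mathbf a(x))$. For a smooth family, $F$ is smooth on $\mathbb T^d\times\mathbb R^{2m}$, and each of its derivatives is bounded on compact sets uniformly in $\Theta$ and $y$.*

*Proof.* By induction over the operations, all continuum fields and their integrals are uniformly bounded. The integrals enter (2) and (3) only through bounded coefficients of the functions $a_i$ and $e(\kappa\cdot x)$. Hence $F$ is built in a fixed number of steps from the pointwise maps, sums, products, and bounded linear combinations of the coordinates of $\mathbf a$ and the functions $e(\kappa\cdot x)$. This proves the claims about $F$.

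Let $\delta=\max_{\mathcal W}|Ew|$, and let a tilde denote the discretized counterpart of a quantity. For bounded $g$ and any field $w$ of the network,
$$
\Big|Q(g\widetilde w)-\int gw\Big|\le\|g\|_\infty\|\widetilde w-w\|_\infty+|E(gw)| .
$$
The error in $\mathcal Au^k$, or in a Fourier coefficient, is therefore at most $C$ times the sum of $\delta$ and the error of the input field.

The Gram matrices $(\int a_ia_j)$ and $(Q(a_ia_j))$ are positive semidefinite and differ by at most $C\delta$. Thus $\|R_k\|,\|\widetilde R_k\|\le1$, and the resolvent identity gives $\|\widetilde R_k-R_k\|\le C\delta$. All remaining operations are Lipschitz. So the output error of each operation is at most $C$ times the sum of $\delta$ and its input errors. The initial error is zero, and induction completes the proof. ∎

For a basis $J$ and $T\in[1,\infty)^J$, let $\Pi_J(T)=\{\sum_{j\in J}t_j\omega_j:|t_j|\le T_j\}$ and $|T|=\prod_jT_j$. The next counting argument is standard for lattice rules; compare [13].

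**Lemma A.2 (Aliased frequencies in a box).** *The box $\Pi_J(T)$ contains at most $C|T|/H_N$ nonzero points of $N\mathbb Z^d$, and none if $|T|<2^{-d}H_N$. If $g$ is continuous, is bounded by a multiple of $\prod_{j\in J}(1+|\omega_j\cdot x|)^{-2}$, and has spectrum in $\Pi_J(T)$, then*
$$
|Eg|\le C\,\|g\|_1\big(|T|/H_N\big)^s.\tag{7}
$$

*Proof.* If the box contains a nonzero point of $N\mathbb Z^d$, then (5) gives $H_N\le2^d|T|$. We may therefore assume $|T|\ge2^{-d}H_N$. If $H_N<2^{d+1}$, it suffices to note that the box contains at most $C|T|$ integer points.

Otherwise choose $T'$ with $1\le T_j'\le T_j$ and $|T'|=2^{-d-1}H_N$. Then $\Pi_J(T')$ contains no nonzero point of $N\mathbb Z^d$, so every translate of $\frac12\Pi_J(T')$ contains at most one point of that lattice. At most $3^d|T|/|T'|$ such translates cover $\Pi_J(T)$, which proves the count.

The sum defining $Qg$ converges uniformly for $z\in[0,1]^d$. By (F1), $E_N^zg$ is then a continuous function of $z$ with finitely many nonzero Fourier coefficients, each of modulus at most $\|g\|_1$. Hence $|Eg|\le C\|g\|_1|T|/H_N$, and $Eg=0$ unless $|T|/H_N\ge2^{-d}$. Since $s\ge1$, this implies (7). ∎

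A *profile* is a right-continuous function $r:\mathbb R\to\mathbb C$, supported in a fixed bounded interval, whose $s$th distributional derivative is a finite measure. Let $\|r\|_{(s)}$ be the total variation of this measure. Up to a constant, it bounds $\|r\|_1$, $\|r\|_\infty$ and the variation of $r$. For $s\ge2$ it also bounds the Lipschitz constant.

**Lemma A.3 (Products of ridge functions).** *For profiles $r_1,\dots,r_V$, the function $G(x)=\prod_{j=1}^Vr_j(\omega_j\cdot x)$ satisfies*
$$
|EG|\le C\,H_N^{-s}(\log N)^d\prod_j\|r_j\|_{(s)} .
$$

*Proof.* The argument adapts the paraproduct decomposition [15]: we sort the frequency blocks according to the basis that carries their highest frequencies. Normalize $\|r_j\|_{(s)}=1$.

*Dyadic decomposition.* Take a Schwartz function $\zeta$ such that $\widehat\zeta$ is supported in $[-1,1]$ and equals one near zero. For $n\ge0$, let $P_n$ be convolution with $\zeta_n=2^n\zeta(2^n\cdot)$. Put $P_{-1}=0$ and $\Delta_n=P_n-P_{n-1}$. The functions $P_nr_j$ and $\Delta_nr_j$ are Schwartz, have spectrum in $[-2^n,2^n]$, and satisfy
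$$
\|P_nr_j\|_\infty\le C,\qquad\|\Delta_nr_j\|_1\le C2^{-ns}.\tag{8}
$$
Indeed, for $n\ge1$ we have $\Delta_nr_j=2^{-ns}\,\big(2^n\zeta_*(2^n\cdot)\big)*r_j^{(s)}$, where $\zeta_*$ is the Schwartz function with Fourier transform $(\widehat\zeta(t)-\widehat\zeta(2t))/(2\pi it)^s$.

Put $n_*=\lceil s\log_2H_N\rceil$. Taking a fixed $q$ in (5) gives $H_N\le CN^d$, so $n_*\le C\log N$. Define
$$
G_*=\prod_jP_{n_*}r_j(\omega_j\cdot x)=\sum_{n\in\{0,\dots,n_*\}^V}\ \prod_j\Delta_{n_j}r_j(\omega_j\cdot x).
$$

*Grouping by bases.* Given $n$, order the indices by decreasing $n_j$, breaking ties by increasing $j$. Scan them in this order, and keep an index when its normal is independent of those already kept. The result is a basis $J(n)$.

For a basis $J$ and $j\notin J$, let $S_j=\{i\in J:t_i^J(\omega_j)\ne0\}$. Then $J(n)=J$ if and only if, for every $j\notin J$, all elements of $S_j$ precede $j$. The condition is necessary because a rejected normal lies in the span of those kept earlier. It is sufficient by induction along the scan.

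For fixed $J$ and $(n_i)_{i\in J}$, this condition is a separate inequality for each $j\notin J$:
$$
n_j\le m_j:=\min_{i\in S_j}\big(n_i-\mathbf 1_{i>j}\big).
$$
Summing over these $n_j$ gives
$$
G_*=\sum_J\ \sum_{n\in\{0,\dots,n_*\}^J}g_{J,n},\qquad
g_{J,n}=\prod_{i\in J}\Delta_{n_i}r_i(\omega_i\cdot x)\prod_{j\notin J}P_{m_j}r_j(\omega_j\cdot x).
$$

By (8) and the change of variables $x\mapsto(\omega_i\cdot x)_{i\in J}$, we have $\|g_{J,n}\|_1\le C\prod_{i\in J}2^{-n_is}$. A factor $j\notin J$ contributes to the $i$th frequency coordinate only if $i\in S_j$, and then $m_j\le n_i$. The spectrum of $g_{J,n}$ therefore lies in $\Pi_J(T)$ with $T_i=C2^{n_i}$. By (7), $|Eg_{J,n}|\le CH_N^{-s}$, and hence
$$
|EG_*|\le C(n_*+1)^dH_N^{-s}.
$$

*The remainder.* Let $\varrho$ be the convolution of $(1+t^2)^{-1}$ with a nonzero nonnegative Schwartz function whose spectrum lies in $[-1,1]$. Then $\varrho(t)\asymp(1+t^2)^{-1}$, its spectrum lies in $[-1,1]$, and $|r_j|+|P_{n_*}r_j|\le C\varrho$.

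Let $\nu_j=|r_j'|$ be the variation measure of $r_j$. Insert $|r_j(t)-r_j(t-u)|\le\nu_j([t-|u|,t+|u|])$ into the convolution and use Fubini's theorem. This gives, at every $t$,
$$
|r_j-P_{n_*}r_j|(t)\le\int\!\int_{|u|\ge|t-t'|}|\zeta_{n_*}(u)|\,du\,d\nu_j(t')\le C\int\varrho\big(2^{n_*}(t-t')\big)\,d\nu_j(t').\tag{9}
$$
We telescope $G-G_*$ into $V$ terms, where the $j$th contains the factor $r_j-P_{n_*}r_j$. For that term, choose a basis $J\ni j$ and bound the factors outside $J$ by a constant.

If $s\ge2$, then $\nu_j$ has a bounded, compactly supported density, so (9) is at most $C2^{-n_*}\varrho(t)$. The $j$th term is then bounded by $C2^{-n_*}\prod_{i\in J}\varrho(\omega_i\cdot x)$. The integral and the quadrature sum of this function are at most $C2^{-n_*}\le CH_N^{-s}$.

If $s=1$, the $j$th term is bounded by $C\int g_{t'}\,d\nu_j(t')$, where
$$
g_{t'}(x)=\varrho\big(2^{n_*}(\omega_j\cdot x-t')\big)\prod_{i\in J\setminus\{j\}}\varrho(\omega_i\cdot x).
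$$
Here $\|g_{t'}\|_1\le C2^{-n_*}$, and the spectrum lies in a box with $|T|=2^{n_*}\in[H_N,2H_N]$. By (7), $Qg_{t'}+\int g_{t'}\le C/H_N$, uniformly in $t'$.

In both cases $|E(G-G_*)|\le CH_N^{-s}$. ∎

### A.3. Proof of Theorem 3.1

*(a)* By Lemma A.1, it suffices to bound $Ew$ for $w=F(x,\mathbf a(x))$.

*The integrands stay in $\mathcal P_s$.* Inserting the expansions (4) of the kernels gives $w(x)=\Phi(x,p_1(x),\dots,p_V(x))$. The function $\Phi$ is smooth, and it is independent of its last $V$ arguments when $x$ is outside a fixed compact subset of $(0,1)^d$. The fundamental theorem of calculus, applied in each of these arguments, gives
$$
\Phi(x,p)=\sum_{I\subset\{1,\dots,V\}}\Big(\prod_{j\in I}p_j\Big)\int_{[0,1]^I}\partial_I\Phi\big(x,(u_jp_j)_{j\in I},0\big)\,du ,
$$
where $\partial_I$ differentiates once in each argument indexed by $I$.

Wherever $\prod_{j\in I}p_j(x)\ne0$, we have $p_j(x)=\lambda_j(x)^{s-1}$ for all $j\in I$. We may therefore replace $p_j$ by this polynomial inside the integral. Hence $w$ has the form (4). The $w_I$ with $I\neq\emptyset$ have a common compact support, and all coefficients are uniformly bounded in every $C^r$ norm.

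*Estimating the terms.* By (F1) and smoothness, $|Ew_\emptyset|\le CN^{-ds}\le CH_N^{-s}$. For $I\ne\emptyset$, choose $\chi_0\in C_c^\infty(\mathbb R)$ equal to one on $[-\sqrt d,\sqrt d]$. Fourier inversion on $\mathbb R^d$ gives
$$
w_I\prod_{j\in I}p_j=\int\widehat w_I(\eta)\,G_\eta\,d\eta,\qquad
G_\eta(x)=e(\eta\cdot x)\prod_{j\in I}p_j(x)\prod_{j=1}^V\chi_0(\omega_j\cdot x).
$$
For a fixed basis $J$, we have $e(\eta\cdot x)=\prod_{j\in J}e(t_j^J(\eta)\,\omega_j\cdot x)$. Thus $G_\eta$ is a product as in Lemma A.3, and the product of its profile norms is at most $C(1+|\eta|)^{ds}$. Since $\int|\widehat w_I(\eta)|(1+|\eta|)^{ds}d\eta\le C$, that lemma proves (a).

*(b)* For each basis $J$, use (F2) with support so small that
$$
\chi_J(x)=\prod_{j\in J}\chi_s\big(\omega_j\cdot(x-x_J)\big)
$$
is supported in a neighborhood of $x_J$ in $(0,1)^d$ where the exposure identities hold. Let $\gamma_J(x,v)=\chi_J(x)v^d$, cut off smoothly in $v$ outside the range of the fields $v^0(y)$, $|y|\le1$. The family consists of the identity prior and the priors (F3) with $\gamma_0=\gamma_J$. It does not depend on $N$.

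For $I\subset J$, put $y^I=\epsilon\sum_{j\in I}y^{(j)}$, where $\epsilon>0$ is fixed so that all $|y^I|\le1$. The polarization identity
$$
\sum_{I\subset J}(-1)^{d-|I|}\Big(\sum_{j\in I}X_j\Big)^d=d!\prod_{j\in J}X_j
$$
gives
$$
\sum_{I\subset J}(-1)^{d-|I|}\gamma_J\big(x,v^0(y^I)(x)\big)=d!\,\epsilon^dg_J(x),\qquad g_J(x)=\prod_{j\in J}\beta_s\big(\omega_j\cdot(x-x_J)\big).
$$
Let $J$ and $q$ attain the minimum in (5). By a linear change of variables and (F2),
$$
|\widehat g_J(Nq)|=|\det(\omega_j)_{j\in J}|^{-1}\prod_{j\in J}\big|\widehat\beta_s\big(Nt_j^J(q)\big)\big|\ge cH_N^{-s}.
$$
By (F1), there are an offset $z$ and a set $I$ such that $v=v^0(y^I)$ satisfies $|E\gamma_J(\cdot,v)|\ge cH_N^{-s}$.

For this offset and these data, put $\delta=(Q|\widetilde v-v|^2)^{1/2}$. The identity prior has error $\delta$, so $\delta\le\mathcal E_N$. The prior associated with $J$ has error at least
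$$
\Big|Q\gamma_J(\cdot,\widetilde v)-\int\gamma_J(\cdot,v)\Big|-\delta\ \ge\ cH_N^{-s}-C\delta .
$$
Hence $(1+C)\mathcal E_N\ge cH_N^{-s}$.

*(c)* The upper bound follows by fixing $q$. The lower bound follows from $\max_j|t_j^J(q)|\ge c|q|$.

The claim about rotations is a standard metric argument; compare [10]. Rotating the normals by $O$ replaces $t_j^J(q)$ by $t_j^J(O^{\mathsf T}q)$. For $0<a<1$, the function $\prod_j|t_j^J|^{-a}$ is homogeneous and locally integrable, so it is integrable on the unit sphere. Therefore
$$
\int_{SO(d)}\sum_{q\ne0}\Big(|q|^\varepsilon\prod_{j\in J}|t_j^J(O^{\mathsf T}q)|\Big)^{-a}dO=C\sum_{q\ne0}|q|^{-a(d+\varepsilon)},
$$
which is finite when $a$ is close to one. For almost every $O$, it follows that $\prod_j|t_j^J(O^{\mathsf T}q)|\ge c|q|^{-\varepsilon}$ for all $J$ and all $q\ne0$.

The product in (5) is then at least $cN^{d-(d-1)\varepsilon}$ if $|q|\le N^{d-1}$. Otherwise it is at least $cN|q|\ge cN^d$. Letting $\varepsilon$ run through a sequence tending to zero completes the proof. ∎

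### A.4. Proof of Corollary 3.2

The kernels (6) lie in $\mathcal P_s$, with one line for each spline knot of each view. Write $q\times\omega=q_1\omega_2-q_2\omega_1$. If $q=t\omega+t'\omega'$ for two distinct views, then $|t|\asymp|q\times\omega'|$, $|t'|\asymp|q\times\omega|$ and $\max(|t|,|t'|)\asymp|q|$. Hence
$$
H_N\asymp\min_v\ \min_{q\ne0}\ N|q|\big(1+N|q\times\omega_v|\big).\tag{10}
$$

*(a)* If $\mu=\infty$, we use $H_N\ge cN$. Otherwise let $\eta>\mu-1\ge1$. By the definition of $\mu$, $|q\times\omega_v|\ge c|q|^{-\eta}$ for all $v$ and $q\ne0$. For $|q|\ge N^{1/\eta}$, the expression in (10) is at least $N^{1+1/\eta}$. For smaller $|q|$, it is at least $cN^2|q|^{1-\eta}\ge cN^{1+1/\eta}$. Apply Theorem 3.1(a) with $\eta$ close to $\mu-1$.

*(b)* We have $v^0(y)=\mathcal A^*M'y$, where $M'=M+\tau_0(I-\mathcal A\mathcal A^*M)$ for a gradient step and $M'=R_0(M+\tau_0I)$ for a proximal step. Since $M$ is invertible, $M'$ is invertible for all but finitely many $\tau_0$. Each $a_{v,i}$ is then a value of $v^0$. Near a crossing point $x_J$ of leading edges, $a_{v,i}$ is a positive multiple of $(\omega_v\cdot(x-x_J))_+^{s-1}$. Thus the first update exposes the interfaces, and Theorem 3.1(b) applies.

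Let $0<\eta<\mu-1$. For some view, infinitely many $q$ satisfy $|q\times\omega_v|\le|q|^{-\eta}$; this also holds for a rational or infinite slope. For $N=\lfloor|q|^\eta\rfloor$, (10) gives $H_N\le CN^{1+1/\eta}$. Hence $\mathcal E_N\ge cN^{-s(1+1/\eta)}$ for infinitely many $N$. Let $\eta$ tend to $\mu-1$.

*(c)* A finite tangent of a rational multiple of $\pi$ is algebraic, and it is rational only when it equals $0$ or $\pm1$ [17, Chapter 3]. Every irrational algebraic number has irrationality exponent $2$ [16]. So $\mu=2$ if no angle is a multiple of $\pi/4$, and $\mu=\infty$ otherwise. ∎

### A.5. Proof of Theorem 3.3

*The integrands.* The values of the indicators $\mathbf 1_{\lambda_j\ge0}$ partition the square into finitely many convex polygonal cells $P$, possibly degenerate. On each cell the kernels are polynomials. Inserting these polynomials into the function $F$ of Lemma A.1 writes each integrand as $\sum_Pw_P\mathbf 1_P$, with $w_P$ defined on the closed square.

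The functions $w_P$ are uniformly bounded and Lipschitz, and their derivatives along line segments have uniformly bounded variation. Sums, products and smooth maps preserve these properties. So does ReLU: on a segment, a real function with these properties is a difference $g_1-g_2$ of convex functions with bounded Lipschitz constants, and $(g_1-g_2)_+=\max(g_1,g_2)-g_2$. It remains to bound $E(w\mathbf 1_P)$ for such a function $w$.

Only $O(N)$ pixels meet $\partial P$, so this error is $O(N^{-1})$. If some view is parallel to an axis, then $H_N\le CN$ by (10), and we are done. Assume that no view is parallel to an axis.

*Summation along rows.* Let $\Psi(t)=\{Nt-\frac12\}-\frac12$, where braces denote the fractional part. Its distributional derivative is $N$ minus the sum of the Dirac masses at the nodes $t_i=(i+\frac12)/N$. For $g'$ of bounded variation, integration by parts gives
$$
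\frac1N\sum_{a<t_i\le b}g(t_i)-\int_a^bg=\frac{g(a)\Psi(a)-g(b)\Psi(b)}N+O(N^{-2}).\tag{11}
$$
The remainder is $N^{-1}\int_a^bg'\Psi$, and its bound follows because $\Psi$ has a primitive of size $O(N^{-1})$. Other conventions at the end points only replace $\Psi$ by its left limit. Note that $\Psi(0)=\Psi(1)=0$.

Apply (11) to each row of $P$, with end points $a(x_2)$ and $b(x_2)$. The row integral $G(x_2)=\int w\mathbf 1_P\,dx_1$ is continuous on $(0,1)$, because $P$ has no horizontal edge there. On the rows that meet $P$, its derivative is
$$
G'=w(b,\cdot)\,b'-w(a,\cdot)\,a'+\int\mathbf 1_P\,\partial_2w\,dx_1 ,
$$
and elsewhere it is zero. This function has bounded variation, since $a$ and $b$ are piecewise affine and $\mathbf 1_P\,\partial_2w$ has uniformly bounded variation on each vertical line. By (11) on $[0,1]$, the midpoint rule for $G$ has error $O(N^{-2})$.

*The edge terms.* Up to $O(N^{-2})$, the error is now $N^{-2}$ times a sum of terms $\pm w\Psi$ at the ends of the rows. Edges on the boundary of the square contribute zero, and the rows through vertices contribute $O(1)$ to this sum.

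Along an edge with normal $\omega_v$, the numbers $Nx_1-\frac12$ form an arithmetic progression with difference $-\alpha$, where $\alpha=\tan\vartheta_v$. The inequalities of Koksma and Erdős–Turán [18, Chapter 2, Theorems 5.1 and 2.5] state that a $1$-periodic function $f$ of bounded variation and mean zero satisfies, for any real $x_1,\dots,x_n$,
$$
\Big|\sum_{i=1}^nf(x_i)\Big|\le C\operatorname{Var}(f)\Big(\frac nN+\sum_{q=1}^N\frac1q\Big|\sum_{i=1}^ne(qx_i)\Big|\Big).
$$
The function $w$ is Lipschitz along the edge. By summation by parts and this inequality with $n\le N$, the edge sum is at most
$$
C+C\sum_{q=1}^N\frac N{q\,\big(1+N\operatorname{dist}(q\alpha,\mathbb Z)\big)} .
$$

Let $p$ be an integer nearest to $q\alpha$, put $k=N(q,p)$, and take a basis $J$ containing the normal $\omega_v$. Then $|k|\asymp Nq$ and $|k\times\omega_v|\asymp N\operatorname{dist}(q\alpha,\mathbb Z)$. The $q$th summand is therefore at most
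$$
CN^2\prod_{j\in J}\big(1+|t_j^J(k)|\big)^{-1}.
$$
Sort the points $k$ by the dyadic sizes of the two factors. Since $|k|\le CN^2$, there are $O((\log N)^2)$ classes. By the count in Lemma A.2, each class contributes at most $CN^2/H_N$.

Since $N^{-2}\le C/H_N$, we obtain $|E(w\mathbf 1_P)|\le CH_N^{-1}(\log N)^2$. Lemma A.1 gives the first claim. The second follows from the bound $H_N\ge c_\varepsilon N^{2-\varepsilon}$ proved for these angles in Section A.4. ∎

### A.6. Proof of Theorem 3.4

*(a)* Extend $\Sigma$ and $\sigma$ periodically. For $x_0\in\Sigma$ and $r\le\sqrt d$, we have $\sigma(B(x_0,r))\ge cr^{d-1}$. If $|x-x'|\le r$ and the segment $[x,x']$ meets $\Sigma$ at $x_0$, then $B(x_0,r)\subset B(x,2r)$. Every $w\in\mathrm{PL}(\Sigma)$ therefore satisfies
$$
|w(x)-w(x')|\le C\|w\|_{\rm PL}\big(r+r^{1-d}\sigma(B(x,2r))\big)\qquad\text{for }|x-x'|\le r.\tag{12}
$$
Take $r=\sqrt d/N$ and sum over the grid cells. The balls have bounded overlap, so
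$$
N|E_N^zw|\le C\|w\|_{\rm PL},\tag{13}
$$
as in [1, Lemma A.1]. The integrands $F(x,\mathbf a(x))$ are uniformly bounded in $\mathrm{PL}(\Sigma)$, so our Lemma A.1 gives $\mathcal E_N^\infty=O(N^{-1})$.

Now let $\Sigma$ be nonresonant, fix $w\in\mathrm{PL}(\Sigma)$, and put $D_N(z)=NE_N^zw$. We show that $\|D_N\|_\infty\to0$.

*Fourier coefficients.* Fix $q\ne0$. By (12) with $r=t|q|$, the difference quotient $(w(x+tq)-w(x))/t$ is bounded by a multiple of $1+r^{-d}\sigma(B(x,2r))$. As $t\downarrow0$, this bound converges weakly to a measure dominated by a multiple of $\nu=dx+\sigma$. Hence the distribution $q\cdot\nabla w$ equals $g\nu$ with $g$ bounded.

We use a standard property of Rajchman measures [19]. Let $\nu_q$ be the image of $\nu$ under $x\mapsto q\cdot x\bmod1$. By nonresonance, $\widehat\nu_q(n)\to0$ as $|n|\to\infty$. The image of $g\nu$ is $g_q\nu_q$ for some bounded $g_q$. Its Fourier coefficients also tend to zero, as one sees by approximating $g_q$ in $L^1(\nu_q)$ by trigonometric polynomials. The $N$th coefficient is $2\pi iN|q|^2\widehat w(Nq)$. By (F1), $\widehat D_N(q)=N\widehat w(Nq)\to0$.

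*Oscillation in the offset.* For $|z-z'|\le\delta<\frac14$, apply (12) with $r=\delta/N$ at every node. This gives
$$
|D_N(z)-D_N(z')|\le C\|w\|_{\rm PL}\big(\delta+\delta^{1-d}\sigma_N(B(z,2\delta))\big),
$$
where $\sigma_N$ is the image of $\sigma$ under $x\mapsto Nx$ on $\mathbb T^d$. Its Fourier coefficients are $\widehat\sigma(Nq)$, so it converges weakly to $\sigma(\mathbb T^d)\,dx$. Every ball of radius $2\delta$ lies in one of finitely many fixed balls of radius $3\delta$. Hence $\limsup_N\sup_z\sigma_N(B(z,2\delta))\le C\delta^d$.

Let $\zeta_\delta$ be a smooth probability density supported in $B(0,\delta)$. The last two estimates give
$$
\limsup_N\|D_N-D_N*\zeta_\delta\|_\infty\le C\|w\|_{\rm PL}\,\delta .
$$
Moreover, $\|D_N*\zeta_\delta\|_\infty\le\sum_{q\ne0}|\widehat D_N(q)||\widehat\zeta_\delta(q)|$ tends to zero by (13) and dominated convergence. Letting $\delta\to0$ proves that $\|D_N\|_\infty\to0$.

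*Uniformity.* Let $U$ be a closed ball containing the range of $\mathbf a$. By the Arzelà–Ascoli theorem, the functions $F$ of Lemma A.1 form a precompact subset of $C^1(\mathbb T^d\times U)$. The linear map $F\mapsto F(\cdot,\mathbf a)$ is bounded from this space to $\mathrm{PL}(\Sigma)$, so the integrands form a precompact subset of $\mathrm{PL}(\Sigma)$. By (13), the convergence is uniform on this subset. Lemma A.1 now gives $\mathcal E_N^\infty=o(N^{-1})$.

*(b)* Choose $q\ne0$ such that $\widehat\sigma(Nq)$ does not tend to zero. The measure $\sigma$ is a finite sum of images of bounded densities under the graph maps $X(x')=(x',f(x'))$ of the patches. For one such density $g$,
$$
\limsup_N\Big|\int g(x')\,e\big(-Nq\cdot X(x')\big)\,dx'\Big|>0 .
$$
This remains true if $g$ is replaced by a sufficiently close $L^1$ approximation that is smooth and compactly supported in the base domain of the patch. We make this replacement.

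In the coordinates of the patch, let $w$ be the periodization of $g(x')\beta_1(x_d-f(x'))$, with $\beta_1$ from (F2). Away from $\Sigma$ it is locally Lipschitz with a uniform constant, so $w\in\mathrm{PL}(\Sigma)$. If $q_d$ is the last component of $q$ in these coordinates, then
$$
\widehat w(Nq)=\widehat\beta_1(Nq_d)\int g(x')\,e\big(-Nq\cdot X(x')\big)\,dx' .
$$
By (F1) and (F2), $\limsup_NN\sup_z|E_N^zw|>0$.

Take $m=1$, $a_1=w$, $b_1=0$, $y=1$, and one gradient step with $\tau_0=1$. Then $v^0=\widetilde v^0=w$. With the prior (F3) for $\gamma_0(x,v)=v$, the output error is the constant $E_N^zw$. This proves (b).

*(c)* Under the first condition, for every $q\ne0$ and every patch, the $C^1$ function $x'\mapsto q\cdot X(x')$ has nonzero gradient almost everywhere. The image of $\sigma$ under $x\mapsto q\cdot x\bmod1$ is therefore absolutely continuous. The Riemann–Lebesgue lemma gives $\widehat\sigma(Nq)\to0$.

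If $\Sigma$ contains a flat piece with normal $q\in\mathbb Z^d\setminus\{0\}$, this image measure has an atom at some point $t$. The mass of the atom is the limit of $(2n+1)^{-1}\sum_{|N|\le n}\widehat\sigma(Nq)e(Nt)$ as $n\to\infty$. Hence $\widehat\sigma(Nq)$ cannot tend to zero. ∎
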